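# What Repositioning Buys When Novelty Never Runs Out

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper starts each episode by following its exploitation policy for a random number of steps, then hands control to a curious explorer. Its analysis credits only the episodes in which that number is zero. We ask what the other episodes are worth, and how the number should be chosen, when the environment is too large for curiosity to fade. On a tree with independent Gaussian rewards, we determine the best return over all switching rules, including adaptive ones, up to a universal constant for every discount factor. In a long-horizon regime we find it exactly: $(2+\sqrt2+o(1))H\sqrt{2(1-\gamma^2)\log K}$ after $K$ episodes of length $H$. We also show that geometric switching can be exponentially slow. On one task, every schedule for the truncation probability needs $\Omega(e^{H/e})$ episodes, while a deterministic sweep needs $O(H^2\log H)$.

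## 1 Introduction

Curiosity-driven reinforcement learning adds a novelty bonus, scaled by a coefficient $\beta$, to the task reward. Wang et al. [1] proposed **Hyper** to make large values of $\beta$ usable. A separate exploitation policy *repositions* the agent for $L$ steps before the explorer takes over. The length $L$ has a geometric or bounded geometric law, whose parameter $p$ decays during training.

The theory in [1] does not explain these choices. It treats linear MDPs, counts progress only when $L=0$, and pays a factor $1/p$ for the other episodes. Repositioning is meant to help while the bonus still dominates the task reward, so we study environments where that stage never ends. *How much can repositioning gain there, and is a geometric length the right way to gain it?*

To our knowledge, no earlier work bounds the return over all switching rules. Our contributions are:

- **The value of repositioning.** On the Gaussian tree with $K\ge H^2$, the best expected return has order $(\sqrt H+H\sqrt{1-\gamma^2})\sqrt{\log K}$. Without discounting, repositioning gains only a constant factor. With discounting, the factor can be unbounded.
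- **An optimal rule.** In a long-horizon regime we give an asymptotically optimal rule. It beats the best fixed nondecreasing schedule by exactly $2+\sqrt2$.
- **An exponential lower bound for geometric lengths.** It holds even when $p$ is an arbitrary function of the history.

## 2 Preliminaries

We use deterministic episodic MDPs with horizon $H\ge3$, discount $\gamma\in(0,1]$ and a budget of $K\ge2$ episodes. A state is the sequence of actions taken so far, so the MDP is a tree. Every nonterminal state has at least $K$ actions. Edge rewards are drawn once, before learning.

We model Hyper's two learners by exact planning.

- The **explorer** maximizes the discounted sum of $r+\beta b$. The bonus $b$ is $1$ on untried edges and $0$ on tried ones. Unseen task rewards are estimated as $0$.
- The **exploitation policy** maximizes the discounted task reward over tried edges. It therefore follows the best trajectory seen so far, which we call the *incumbent*.

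A **switching rule** chooses $L\in\{0,\dots,H\}$ before each episode, as any randomized function of the history. The first episode has $L=0$. We call $x=L+1$ the *cut*; cut $H+1$ means no exploration. The **sweep** uses cut $1$ for $\lfloor K/H\rfloor$ episodes, then cut $2$ for as many, and so on. It does not explore in any leftover episodes.

As in the locomotion experiments of [1], performance is undiscounted: $R_K$ is the total reward of the incumbent after $K$ episodes.

Let $\bar\Phi$ be the standard Gaussian tail. Let $m_n\sim\sqrt{2\log n}$ be the expected maximum of $n$ independent standard Gaussians, and set $z=\sqrt{2\log(KH^2)}$. Limits are taken as $H\to\infty$, and $a\ll b$ means $a/b\to0$.

## 3 Warm-up Example

In the **Gaussian tree**, all edge rewards are independent $N(0,1)$. A well-tuned explorer handles it without repositioning.

**Proposition 3.1.** *Let $\gamma=1$ and $L\equiv0$. If $K\bar\Phi(\beta)\ge2H$, then $R_K\ge\beta H$ with probability at least $1-e^{-H/4}$.*

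*Proof.* Score each visited state by the sum of $r-\beta$ along its path. The explorer goes to the state of highest score and takes untried actions from there. If that state is a leaf, its score is at least the root's score $0$, so its return is at least $\beta H$. Otherwise, the maximizer moves to a strict descendant with probability at least $\bar\Phi(\beta)$, and it can move nowhere else. By the Chernoff bound it reaches a leaf with the stated probability. ∎

Suppose $\log H\ll\log K$. Then $\beta=(1-\epsilon)\sqrt{2\log K}$ earns at least $(1-\epsilon)H\sqrt{2\log K}$ with high probability. This is nearly the best possible, since with high probability no observed reward exceeds $z$.

At $\beta=(1+\epsilon)\sqrt{2\log K}$, the bonus beats every observed reward. The explorer then samples $K$ independent trajectories, and the return falls to about $\sqrt{2H\log K}$. We ask how much of this lost factor $\sqrt H$ repositioning recovers.

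## 4 Saturated Hyper: Algorithm and Theoretical Results

If $\beta$ exceeds every observed reward, backward induction shows that the explorer takes only untried actions. Hyper then reduces to the following process.

> **Algorithm 1: Saturated Hyper.** In each episode:
> 1. Obtain a cut $x$ from the switching rule.
> 2. *Repositioning:* follow the incumbent at steps $1,\dots,x-1$.
> 3. *Exploration:* take untried actions at steps $x,\dots,H$.
> 4. *Policy improvement:* **accept** the trajectory as the new incumbent if it is the first, or if its discounted return is higher.

Our theorems concern this process. When all rewards are below $1$, it is Hyper for every $\beta\ge1$. On the Gaussian tree it is Hyper for all $\beta\ge z$ simultaneously, with probability at least $1-1/H$ (Lemma C.2).

### 4.1 Theoretical Results

Define
$$\sigma_j^2=\sum_{i=0}^{H-j}\gamma^{2i},\qquad \Lambda=\sum_{j=1}^H\frac1{\sigma_j}.$$
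By Lemma C.3, $\Lambda$ has order $\sqrt H+H\sqrt{1-\gamma^2}$. Let $R^\star$ be the supremum of $\mathbb E R_K$ over all switching rules on the Gaussian tree. In the theorems, $C$ is an absolute constant.

**Theorem 4.1 (The value of repositioning).**

*(a) For all $\gamma$ and $K\ge H$, the sweep has $\mathbb ER_K\ge m_{\lfloor K/H\rfloor}\Lambda$. Every nondecreasing sequence of cuts fixed in advance has $\mathbb ER_K\le m_K\Lambda$. Moreover, $R^\star\le C\Lambda\sqrt{\log(KH)}$.*

*(b) If $\log H\ll\log K$, then uniformly in $\gamma$,*
$$1-o(1)\le\frac{R^\star}{\Lambda\sqrt{2\log K}}\le2+\sqrt3+o(1).$$

*(c) If $\log H\ll\log K\ll(1-\gamma)^{-1}\ll H$, then*
$$R^\star=(2+\sqrt2+o(1))\,H\sqrt{2(1-\gamma^2)\log K}.$$

For $\gamma=1$ we have $\Lambda\sim2\sqrt H$. In the warm-up example, the sweep therefore doubles the large-$\beta$ return. No rule multiplies it by more than $4+2\sqrt3+o(1)$, which is below $7.5$. Repositioning cannot recover the lost factor $\sqrt H$.

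Discounting changes this. By Gaussian regression, $L\equiv0$ earns $m_K\sum_{j=1}^H\gamma^{j-1}/\sigma_1$. In regime (c), repositioning improves on that by a factor of order $H(1-\gamma)$.

The second result concerns the law of $L$. Call a rule **front-loaded** if, given any history,
$$\mathbb P(L=0)\ge\mathbb P(L=1)\ge\dots\ge\mathbb P(L=H-1).$$
This includes the geometric and bounded geometric laws of [1], with any decay or adaptive tuning of $p$.

The **graded lock** is the following tree. Each edge has an independent *defect* $q$, uniform on $[0,1]$. With $\psi=(\gamma/4)^H$, an edge at step $j$ pays a hint $\psi^j(1-q)$. A trajectory is a *goal* if all its defects are at most $1/H$, and its last edge then pays an extra $1/2$. Every other trajectory has return at most $2\psi\le1/32$. All rewards lie in $[0,1)$.

**Theorem 4.2 (Geometric lengths can be exponentially slow).** *On the graded lock, for every $\gamma\in(0,1]$:*

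*(a) Every front-loaded rule reaches a goal within $K$ episodes with probability at most $CK^ee^{-H}$.*

*(b) If $K\ge H\lceil2H\log(H/\delta)\rceil$, the sweep's final incumbent is a goal with probability at least $1-\delta$.*

The proofs are in the appendix.

## 5 Repositioning & Exploration

### 5.1 Where to Cut

On the Gaussian tree, a suffix that is $\zeta$ standard deviations above average takes about $e^{\zeta^2/2}$ episodes to beat. The budget therefore caps $\zeta$ near $\sqrt{2\log K}$. Each accepted episode raises $\zeta$ by about $1/\zeta$, so acceptances are scarce. The agent regains them by moving the cut past good rewards, which leaves a weaker suffix to beat.

The sweep moves the cut without looking at rewards. The optimal rule inspects each accepted suffix and advances to the point where its reward fluctuations stand highest above a fixed slope. Balancing acceptances spent against acceptances regained determines that slope, and with it the constant $2+\sqrt2$.

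### 5.2 Truncation Probability $p$

A front-loaded rule cannot try step $j$ without trying every earlier step at least as often. In the lock, any small improvement at an earlier step discards all later progress. Step $j$ then has time to improve only if the earlier steps are already much harder to improve, and this requirement compounds along the trajectory.

Decaying $p$ makes long repositioning more common, but it never makes short repositioning rarer than long. The sweep does.

## 6 Related Work

Schäfer et al. [2] decouple exploration from exploitation, which corresponds to $L\equiv0$. Pîslar et al. [3] study switching within episodes empirically, and Go-Explore [4] returns to stored states before exploring. Jump-Start RL [5] proves a polynomial bound for a backward curriculum, given a fixed guide policy that covers the optimal states. It compares that curriculum with random switching in experiments. In our setting the guide is learned, and its changes cause the lower bound.

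The sweep is essentially level-one nested Monte Carlo search with a memorized best sequence [6]. Search in trees with random rewards goes back to Karp and Pearl [7], and the explorer of Proposition 3.1 is a version of Aldous's greedy search [8]. Addario-Berry and Maillard [9] find the threshold for unrestricted efficient algorithms on Gaussian trees. We instead optimize over algorithms that resample a suffix of the best trajectory.

Suffix resampling is also used to sample from language models [10]. The closest separation we know is by Zhou, Mehrotra and Liu [11]. They show that uniform cuts slow a Metropolis–Hastings chain, because an early decision is reopened with probability inversely proportional to the length. Theorem 4.2 concerns optimization: early decisions are reopened too often, and the loss is exponential.

Our proofs use Hajek's drift method [12] and a first-moment argument of the kind used for first births in branching processes [13].

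## 7 Conclusion

When novelty never runs out, the gain from repositioning on the Gaussian tree is set by the discount factor, and the law of the repositioning length can matter exponentially in the worst case. Our model has no generalization between states, and the lock uses exponentially graded hints. We have not determined the exact optimal constant at $\gamma=1$, or the return of the geometric law on the Gaussian tree.

## Appendix A: Proof of Theorem 4.1

Give each episode its own vector of $H$ independent standard Gaussians. It uses the coordinates from its cut onward as its fresh rewards. For any reward vector, put
$$Y_j=\sum_{i\ge j}\gamma^{i-j}r_i,\qquad Z_j=Y_j/\sigma_j,\qquad \rho_j=\gamma\sigma_{j+1}/\sigma_j=\sqrt{1-\sigma_j^{-2}},$$
with $Y_{H+1}=\sigma_{H+1}=0$. An episode with cut $x$ is accepted exactly when its $Z_x$ exceeds the incumbent's.

By Lemma C.1, a fresh suffix satisfies
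$$r_j=Z_j/\sigma_j+\rho_j\xi_j,\qquad Z_{j+1}=\rho_jZ_j-\xi_j/\sigma_j,\tag{1}$$
where $Z_x,\xi_x,\dots,\xi_{H-1}$ are independent standard Gaussians. We set $\xi_H=Z_{H+1}=0$.

### A.1 Nondecreasing Schedules

Fix $j$, and let $k$ be the last accepted episode with cut at most $j$. The final incumbent's reward at step $j$ is $r_j^k$, where superscripts denote episodes.

Because the cuts are nondecreasing, every comparison that determines $k$ is between fresh variables $Z_i$ with $i\le j$. These are independent of the $\xi_j$ of every episode with cut at most $j$. So (1) gives
$$\mathbb Er_j^k=\mathbb EZ_j^k/\sigma_j.$$
Now $Z_j^k$ is at most the maximum of $Z_j$ over all $K$ episodes. It is also at least the maximum over the episodes with cut exactly $j$. Summing over $j$ proves the first two claims of (a) and the lower bound in (b).

### A.2 Upper Bound for Every Rule

Fix $\lambda\in[1/2,1]$ and $\epsilon\in(0,1/6]$, and let $\bar z=z+1/z$. From (1),
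$$r_j+\lambda(Y_j-Y_{j+1})=\frac{(1+\lambda\kappa_j)Z_j}{\sigma_j}+c_j\xi_j,\tag{2}$$
where
$$\kappa_j=\sigma_j^2-\gamma\sigma_{j+1}^2=\frac{1+\gamma^{2(H-j)+1}}{1+\gamma}\le1,\qquad c_j=\frac{(\gamma+\lambda)\sigma_{j+1}}{\sigma_j}\le1+\lambda.$$

**The potential.** Set
$$d_j=\frac{(1+\lambda)^2\bar z}{2\lambda(1-3\epsilon)\sigma_j},\qquad \theta_j=\frac{(1+\lambda\kappa_j)z}{\sigma_j}+d_j,\qquad \eta=\frac{\epsilon\bar z}{\lambda\sigma_1},\qquad \omega=\frac{\epsilon^2}{2\sqrt H}.$$
On the incumbent, define
$$\phi(y)=\sum_{j<y}(r_j-\theta_j)-\lambda Y_y,\qquad 1\le y\le H+1.$$
Split $\{1,\dots,H+1\}$ into consecutive blocks $I_0,\dots,I_B$ of length $1+\lfloor\epsilon/(1-\gamma)\rfloor$, the last possibly shorter. Use one block if $\gamma=1$. Then $B\le H(1-\gamma)/\epsilon$, and $\gamma^{|x-y|}\ge1-\epsilon$ within a block. The potential is
$$W=\sum_{b=0}^B\omega^b\exp\Big(\eta\max_{y\in I_b}\phi(y)\Big).$$

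Call an episode *tame* if all its fresh $Z_j$ are below $z$. We show that $W\cdot\mathbf 1\{\text{all episodes so far are tame}\}$ is a supermartingale.

**One episode.** A rejected episode leaves $W$ unchanged. So condition on the history, on a cut $x\in I_b$ with $x\le H$, and on acceptance. Let $G>0$ be the increase in $Y_x$, and let
$$D=\max_{x\le y\le H+1}\sum_{j=x}^{y-1}(c_j\xi_j-d_j)\ge0.$$
The variables $G$ and $D$ are independent. If the episode is tame, $\phi$ changes as follows.

- For $y\le x$, the value $\phi(y)$ decreases by $\lambda\gamma^{x-y}G$.
- For $y>x$, (2) bounds the new value by $\phi_{\rm old}(x)-\lambda G+D$.

Thus the terms of $W$ before block $b$ do not increase. The new terms from block $b$ onward sum to at most the old $b$-th term multiplied by
$$\frac{\exp\big(\eta D-(1-\epsilon)\eta\lambda G\big)}{1-\omega}.\tag{3}$$

Put $a=\epsilon\sigma_x/\sigma_1\in[\epsilon/\sqrt H,\epsilon]$ and $\alpha=2d_x/(1+\lambda)^2$. Since $d_j\ge d_x$ for $j\ge x$, the process $\exp(\alpha\sum_j(c_j\xi_j-d_j))$ is a supermartingale. Ville's inequality gives $\mathbb P(D\ge t)\le e^{-\alpha t}$, and therefore
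$$\mathbb Ee^{\eta D}\le\frac1{1-\eta/\alpha}=\frac1{1-(1-3\epsilon)a}.$$
Lemma C.2(ii), applied to the fresh $Z_x$, gives
$$\mathbb E\big[e^{-(1-\epsilon)\eta\lambda G}\,\mathbf 1\{Z_x<z\}\big]\le\frac1{1+(1-\epsilon)a}.$$
The product of the two denominators is at least $1+2\epsilon a-a^2\ge1+2\omega$. Since $(1-\omega)(1+2\omega)\ge1$, the expectation of (3) times the indicator of tameness is at most $1$. This proves the supermartingale property.

**The bound on the return.** After a tame first episode, $W\le e^{-\eta\lambda Y_1+\eta D}/(1-\omega)$. The mean of this bound is at most $2e^{\epsilon^2\bar z^2/2}$. By Markov's inequality and Lemma C.2(i), the final potential is at most $2He^{\epsilon^2\bar z^2/2}$ with probability at least $1-2/H$. Since $\phi(H+1)=R_K-\sum_j\theta_j$, on that event
$$R_K\le\sum_j\theta_j+\frac1\eta\Big(B\log\frac1\omega+\log(2H)+\frac{\epsilon^2\bar z^2}2\Big).$$
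The complementary event contributes at most $2z+1$ to the mean, by $R_K\le H\max|r|$ and Lemma C.2(i).

We have $\Lambda\ge H/\sigma_1\ge\sigma_1$ and $(1-\gamma)\sigma_1^2\le1$, so $B\sigma_1\le\Lambda/\epsilon$. Consequently,
$$\mathbb ER_K\le z\sum_j\frac1{\sigma_j}\Big(1+\lambda\kappa_j+\frac{(1+\lambda)^2}{2\lambda}\Big)+Cz\Lambda\Big(\epsilon+\frac{\log(H/\epsilon)}{\epsilon^2z^2}+\frac1{\sqrt H}\Big).\tag{4}$$

Taking $\epsilon=1/6$ completes (a).

If $\log H\ll\log K$, then $z\sim\sqrt{2\log K}$, and letting $\epsilon\to0$ slowly makes the second term $o(z\Lambda)$. Using $\kappa_j\le1$ and $\lambda=1/\sqrt3$ completes (b).

In regime (c), Lemma C.3 gives $\Lambda\sim H\sqrt{1-\gamma^2}$ and $\sum_j\kappa_j/\sigma_j\sim\Lambda/2$. Then $\lambda=1/\sqrt2$ gives the constant $2+\sqrt2$.

### A.3 A Rule Attaining the Bound in (c)

Fix $\epsilon\in(0,1/10)$ and a large constant $M$, chosen below. Constants in this subsection may depend on both. Put
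$$\sigma=(1-\gamma^2)^{-1/2},\qquad \zeta=(1-4\epsilon)\sqrt{2\log K},\qquad u=\sigma/\zeta\to\infty,\qquad \mu=\frac{1+\sqrt2}2.$$

**The rule.** Use cut $1$ until the incumbent has $Z_1\ge\zeta$. Then run $N$ cycles, with $N$ specified below, and stop exploring. A cycle starting at cut $x$ has two steps.

1. On the suffix just accepted, find the $T\in\{0,\dots,\lfloor Mu^2\rfloor\}$ that maximizes $\sum_{j=x}^{x+T-1}(\xi_j-\mu/u)$.
2. Use cut $x+T$ until an episode is accepted.

The rule also stops if a window would pass step $(1-\epsilon/2)H$. Up to that step, $\sigma_j/\sigma\to1$ uniformly. We first allow unlimited episodes and then check the budget.

**The selected segments.** For each cycle define
$$t=\frac T{u^2},\qquad s=\frac1u\sum_{j=x}^{x+T-1}\xi_j,\qquad v=\frac1u\max_{n\le Mu^2}\Big|\sum_{j=x}^{x+n-1}\xi_j\Big|.$$
Acceptance depends only on $Z_x$. So each triple $(t,s,v)$ is independent of the earlier cycles and of $Z_x$, and the triples are identically distributed. After an early stop, extend the sequence by independent copies. The Gaussian maximal inequality gives $\mathbb P(v>y)\le2e^{-y^2/(2M)}$.

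Let $\mathcal B$ be Brownian motion, and let $\tau_M$ be the almost surely unique maximizer of $\mathcal B_\tau-\mu\tau$ on $[0,M]$. Donsker's theorem and uniform integrability give
$$\mathbb Et\to\bar t:=\mathbb E\tau_M,\qquad \mathbb Es\to\bar s:=\mathbb E\mathcal B_{\tau_M}.$$
The maximum over $[0,\infty)$ is exponential with mean $1/(2\mu)$. Differentiating in $\mu$, which convexity justifies, shows that its location has mean $1/(2\mu^2)$. Hence $\bar t\to1/(2\mu^2)$ and $\bar s\to1/\mu$ as $M\to\infty$.

Our choice of $\mu$ satisfies $1/(4\mu^2)+1/\mu=1$. Define the decreasing function
$$g(w)=1/w-w\bar t/2-\bar s.$$
We can therefore fix $M$ so that
$$g(1-\epsilon)>0>g(1+\epsilon),\qquad \bar s/\bar t\ge2\mu-\epsilon.$$
Take $N=\lfloor(1-\epsilon)H/(\bar tu^2)\rfloor$. Then $N\to\infty$, and eventually $N\le H$. By Chebyshev's inequality the total advance is $(1-\epsilon+o(1))H$ in probability. Since $Mu^2=o(H)$, an early stop has probability $o(1)$.

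**One cycle.** Suppose a cycle starts with $Z_x=w\zeta$, where $w\in[1/2,3/2]$. Unrolling (1), for $n\le Mu^2$,
$$Z_{x+n}=Z_x\prod_{j=x}^{x+n-1}\rho_j-\sum_{j=x}^{x+n-1}\frac{\xi_j}{\sigma_j}\prod_{i=j+1}^{x+n-1}\rho_i.$$
The first product is $1-(1+o(1))n/(2\sigma^2)$. The weights on the $\xi_j$ are monotone in $j$ and equal $(1+o(1))/\sigma$. The $\rho_j$ are also monotone and tend to $1$. Summation by parts gives $Z_{x+n}-Z_x=O((1+v)/\zeta)$ and, uniformly,
$$\zeta(Z_{x+T}-Z_x)=-\frac{wt}2-s+o(1)(1+v),\tag{5}$$
$$\sum_{j=x}^{x+T-1}r_j=u\big(wt+s+o(1)(1+v)\big).\tag{6}$$

If $v\le\zeta$, then $Z_{x+T}=w\zeta+O(1)$. The next acceptance raises this level by a Gaussian overshoot. By Lemma C.2(iii), $\zeta$ times the overshoot has mean $1/w+o(1)$ and is dominated by an exponential variable of rate $1/3$.

Let $w'\zeta$ be the new level and $X=\zeta^2(w'-w)\mathbf 1\{v\le\zeta\}$. Given the earlier cycles and $w$, (5) yields
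$$\mathbb EX=g(w)+o(1),\qquad \mathbb Ee^{|X|/4}=O(1).$$

**The level stays near $\zeta$.** By Taylor expansion, there is a constant $c\in(0,1/4)$ such that

- $\mathbb Ee^{cX}\le1$ for $w\in[1+\epsilon,3/2]$, and
- $\mathbb Ee^{-cX}\le1$ for $w\in[1/2,1-\epsilon]$.

Since $\log H\ll\zeta^2$, with probability $1-o(1)$ every cycle has $v\le\zeta$ and the first starts with $w\in[1,1+\epsilon]$.

Suppose that $w$ then first leaves $[1-2\epsilon,1+2\epsilon]$ upward. From the last cycle that started at or below $1+\epsilon$, the increments $X$ must sum to at least $\epsilon\zeta^2$. For each possible index of that cycle, Ville's inequality bounds this probability by $O(e^{-c\epsilon\zeta^2})$. Downward exits are symmetric. A union bound over $N\le H$ indices shows that $w$ stays in the interval with probability $1-o(1)$.

**Budget.** On this event, every level to be beaten is at most $(1+3\epsilon)\zeta\le(1-\epsilon)\sqrt{2\log K}$. The expected number of episodes spent at such levels is at most $(N+1)K^{(1-\epsilon)^2+o(1)}=o(K)$. So the rule finishes within budget with probability $1-o(1)$.

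**Return.** Rewards before the current cut are never replaced. By (6) and Chebyshev's inequality, with probability $1-o(1)$ they total at least
$$uN\big((1-2\epsilon)\bar t+\bar s-o(1)\big)\ge(1-\epsilon)\big(1+2\mu-3\epsilon-o(1)\big)\frac{\zeta H}\sigma.$$
The remaining rewards form a fresh suffix of a single episode. By Lemma C.2(i), they total at least $-z\sqrt H=-o(z\Lambda)$ with probability $1-o(1)$.

To pass to expectations, write $R_K=Y_1+(1-\gamma)\sum_{j\ge2}Y_j$. The incumbent's $Y_j$ is at least its value when the current $j$-th edge was sampled. Hence $R_K\ge-2\Lambda\max|Z|$, with the maximum over all fresh variables. By Lemma C.2(i), the failure event lowers the mean by $o(z\Lambda)$.

Finally, $1+2\mu=2+\sqrt2$ and $\epsilon$ is arbitrary. This proves (c). ∎

## Appendix B: Proof of Theorem 4.2

Let $q_1,\dots,q_H$ be the defects of a trajectory that is not a goal. Its discounted value from step $x$ is
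$$\psi^x(1-q_x+\Delta),\qquad 0\le\Delta\le2\psi.\tag{7}$$
Every goal beats every other trajectory, because $\gamma^{H-1}/2>2\psi$.

### B.1 The Sweep

With probability at least $1-H(1-\frac1{2H})^{\lfloor K/H\rfloor}\ge1-\delta$, every cut $x$ has an episode whose defect at step $x$ is at most $1/(2H)$.

Suppose no goal is reached. By (7), the incumbent leaves cut $x$ with $q_x\le1/(2H)+2\psi\le1/H$, and later cuts preserve $q_x$. The final incumbent is then a goal, a contradiction. So a goal is reached, and the incumbent remains a goal afterwards.

### B.2 Front-Loaded Rules

**An idealized process.** Let the idealized process accept an episode with cut $x$ exactly when its fresh defect $q_x'$ is below the incumbent's $q_x$. By (7), it agrees with Algorithm 1 until a goal is reached or $|q_x'-q_x|\le2\psi$. Such a near tie occurs within $K$ episodes with probability at most $4K\psi$. After either event, let the idealized process use uniform cuts on $\{1,\dots,H\}$.

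Stop this process independently with probability $1/K$ before each episode after the first. It runs for at least $K$ episodes with probability at least $1/e$. If $J$ counts its goal episodes, then
$$\mathbb P(\text{Algorithm 1 reaches a goal within }K\text{ episodes})\le e\,\mathbb EJ+4K\psi.\tag{8}$$

**Lifetimes.** A state $v$ at depth $j$ is *alive* while it lies on the incumbent and the process has not stopped. A dead state never revives. Let
$$h(v)=1/K+q_1+\dots+q_j,$$
using the defects on its path. For $j<H$, a *trial at $v$* is an episode with cut $j+1$ that begins while $v$ is alive.

Condition on a history in which $v$ is alive, and let $\nu_i$ be the probability of cut $i$. A trial occurs next with probability $\pi=(1-1/K)\nu_{j+1}$. Since $\nu_i\ge\nu_{j+1}$ for $i\le j$, the probability that $v$ dies next is
$$\frac1K+\Big(1-\frac1K\Big)\sum_{i\le j}\nu_iq_i\ \ge\ h(v)\,\pi.$$
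A state dies at most once. Summing over episodes, conditionally on the history through the episode that created $v$,
$$\mathbb E[\text{number of trials at }v]\le1/h(v).\tag{9}$$

Now fix $q\in[0,1]$, and also end the count after the first trial whose first defect is below $q$. The probability of ending is at least $(h(v)+q)\pi$ per episode, so the expected count is at most $1/(h(v)+q)$.

A trial is accepted only if no earlier trial at $v$ had a smaller first defect. Therefore, for every $f\ge0$,
$$\mathbb E\sum_{\text{accepted trials at }v}f(q_{j+1}')\le\int_0^1\frac{f(q)}{h(v)+q}\,dq.\tag{10}$$

**Counting good states.** Call a state *good* if all defects on its path are at most $1/H$. Let
$$A_j=\mathbb E\sum_vh(v)^{-e},$$
where the sum runs over good states at depth $j$ that are ever alive. Then $A_0=K^e$.

A state $v$ acquires living children in two ways.

- The episode that created $v$ supplies one child. Its defect is uniform and independent of $h(v)$ and of that episode's acceptance. Its expected contribution is at most $h(v)^{-e}/H$.
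- Each accepted trial supplies one. By (10), their expected contribution is at most $\int_0^\infty(h(v)+q)^{-e-1}dq=h(v)^{-e}/e$.

Thus $A_{j+1}\le(1/H+1/e)A_j$, which gives $A_j\le e^eK^ee^{-j}$ for $j\le H$.

Every goal episode after the first is a trial at a good state. A trial at a good state of depth $j$ is a goal with probability $H^{-(H-j)}$. Good states have $h(v)\le2$, so $1/h(v)\le4h(v)^{-e}$. By (9) and $H\ge3$,
$$\mathbb EJ\le H^{-H}+4\sum_{j=0}^{H-1}A_jH^{-(H-j)}\le H^{-H}+4e^eK^ee^{-H}\sum_{n\ge1}(e/H)^n\le CK^ee^{-H}.$$
Substituting into (8) and using $\psi\le4^{-H}$ proves (a). ∎

## Appendix C: Auxiliary Lemmas

**Lemma C.1.** *For independent standard Gaussian $r_x,\dots,r_H$, define $\xi_j=\rho_jr_j-Z_{j+1}/\sigma_j$ for $x\le j<H$. Then (1) holds, and $Z_x,\xi_x,\dots,\xi_{H-1}$ are independent standard Gaussians.*

*Proof.* We have $Z_j=r_j/\sigma_j+\rho_jZ_{j+1}$ and $\sigma_j^{-2}+\rho_j^2=1$. So the map $(r_j,Z_{j+1})\mapsto(Z_j,\xi_j)$ is orthogonal and is its own inverse. Apply it for $j=H-1,\dots,x$. ∎

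**Lemma C.2.** *Let $Z$ be a standard Gaussian.*

*(i) Let $X^*$ be the largest absolute value among at most $KH$ standard Gaussians. Then $\mathbb P(X^*\ge z)\le1/H$, and $\mathbb E[X^*\mathbf 1_E]\le z\,\mathbb P(E)+1/H$ for every event $E$.*

*(ii) For all real $t$ and $a\ge0$,*
$$\mathbb E\big[e^{-a(Z-t)}\mathbf 1\{Z<z\}\mid Z>t\big]\le\Big(1+\frac a{z+1/z}\Big)^{-1}.$$

*(iii) Given $Z>t>0$, the overshoot $Z-t$ is dominated by an exponential variable of rate $t$. Its mean is $(1+o(1))/t$ as $t\to\infty$.*

*Proof.* Part (i) follows from $\mathbb P(X^*\ge y)\le KHe^{-y^2/2}$ and its integral over $y\ge z$.

The Gaussian hazard rate is increasing, and at $y>0$ it lies between $y$ and $y+1/y$. Given $Z>t$, its integral over $[t,Z]$ is a standard exponential variable. When $Z<z$, that integral is at most $(z+1/z)(Z-t)$, which gives (ii).

The lower bound on the hazard rate gives the domination in (iii). The mean overshoot equals the hazard rate at $t$ minus $t$, which is $(1+o(1))/t$ by the expansion of Mills' ratio. ∎

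**Lemma C.3.** *We have*
$$\max\{\sqrt H,\ H\sqrt{1-\gamma^2}\}\le\Lambda\le H\sqrt{1-\gamma^2}+2\sqrt H.$$
*If $1\ll(1-\gamma)^{-1}\ll H$, then $\sum_j\kappa_j/\sigma_j\sim\Lambda/2$.*

*Proof.* Put $n=H-j+1$. Then $\sigma_j^{-2}\ge\max\{1/n,\,1-\gamma^2\}$ and
$$\sigma_j^{-2}=1-\gamma^2+\gamma^{2n}/\sigma_j^2\le1-\gamma^2+1/n.$$
Taking square roots and summing proves the first claim. The same upper bound gives
$$\sum_j\gamma^{2(H-j)}/\sigma_j\le(1-\gamma^2)^{-1/2}+2\sqrt H=o(\Lambda).$$
The second claim now follows from the formula for $\kappa_j$ and $\gamma\to1$. ∎
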